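\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A maximum principle for de-noising\\ in the kernel learning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Ruan introduced a Riemannian gradient flow for the kernel learning problem, and proved that it contracts every Gaussian noise direction. We give a short proof by the maximum principle: the loss solves the heat equation in the mean and the variance of the noise, and it is already minimal with respect to the mean. The argument sharpens their inequality to an identity, and gives exponential decay with no compactness hypothesis. Long time existence, preservation of rank and subsequential convergence are also proved from scratch.
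\end{abstract}

\section{Introduction}

\subsection{Kernel ridge regression}

Let $X$ be a random vector in $V=\R^d$ with non-degenerate covariance, and let $Y$ be a complex random variable. As in \cite{LR2}, lengths in $V$ are measured by the inverse covariance of $X$. We work in orthonormal coordinates, so that $\Cov(X)$ is the identity and $V^*=V$. Matrices carry the Frobenius norm.

Fix a rotationally invariant function $k>0$ on $V$ with $\int k=1$. Let $\cH$ be the Hilbert space of functions $f(x)=\int e^{2\pi i\langle x,\omega\rangle}\hat f(\omega)\,d\omega$ with
\[
\norm{f}_{\cH}^2=\int \frac{|\hat f|^2}{k}\,d\omega<\infty .
\]
Translations are isometries of $\cH$, and Cauchy--Schwarz gives $\sup|f|\le \|\hat f\|_{L^1}\le\norm{f}_{\cH}$. The kernel
\[
K(x)=\int e^{2\pi i\langle x,\omega\rangle}k(\omega)\,d\omega=\cK(|x|^2)
\]
is real and bounded, and tends to zero at infinity by the Riemann--Lebesgue lemma. For a fixed $\lambda>0$ and a matrix $U\in\End(V)$, put
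\[
I(f,U)=\frac12\E|Y-f(UX)|^2+\frac\lambda2\norm{f}_{\cH}^2,\qquad J(U)=\min_{f\in\cH}I(f,U),
\]
and write $f_U$ for the minimizer.

\subsection{Kernel learning and its gradient flow}

The value $J(U)=\cJ(\Sigma)$ depends only on $\Sigma=U^TU$, a point of the cone $Sym^2_{\ge0}$ of positive semi-definite matrices. The \emph{kernel learning problem} \cite{LR1} is to optimize $\cJ$ over this cone. We write $|x|_\Sigma^2=x^T\Sigma x$, and denote the differential of $\cJ$ by the symmetric matrix $G=G(\Sigma)$.

Li and Ruan \cite{LR2} give a cotangent vector $A$ at $\Sigma$ the squared length $\Tr(A\Sigma A)$. Up to a constant factor, this is the Bures--Wasserstein metric \cite{BJL}. The resulting gradient flow is
\begin{equation}\label{eqn:flow}
\frac{d\Sigma}{dt}=-\frac12(\Sigma G+G\Sigma).
\end{equation}
The matrices of a given rank in the cone form a manifold, called a \emph{stratum}. A point $\Sigma$ is \emph{stationary} if $G(\Sigma)$ annihilates the tangent space of the stratum through $\Sigma$.

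\subsection{Main theorem}

\textbf{Assumptions.} Throughout, $\E|Y|^2+\E|X|^8<\infty$, and $\cK',\cK''$ are bounded and continuous on $[0,\infty)$. The further condition in \cite{LR2} that $r\cK'(r)$ be bounded will not be needed.

The following three statements contain Theorems 1.2--1.4 of \cite{LR2}, together with the quantitative Theorem 5.6 there.

\begin{thm}\label{thm:existence}
(See Section \ref{sect:flow}) For any initial point in $Sym^2_{\ge0}$, equation \eqref{eqn:flow} has a unique solution in $Sym^2_{\ge0}$ for all $t\ge0$. The solution depends continuously on the initial point, and its rank is constant.
\end{thm}

We call $X$ \emph{continuous} if it gives zero probability to every affine hyperplane, as is the case when it has a density.

\begin{thm}\label{thm:convergence}
(See Section \ref{sect:convergence}) If $X$ is continuous, then $\Sigma(t_i)$ converges to a stationary point along some sequence $t_i\to\infty$.
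\end{thm}

The principal result concerns \emph{Gaussian noise}. Suppose that $V=W\oplus W'$, that the component $X_W$ is Gaussian and independent of $X_{W'}$, and that $\E[Y|X]$ is a function of $X_{W'}$. Write $\partial_v$ for the directional derivative along $v$.

\begin{thm}\label{thm:main}
(See Section \ref{sect:denoising}) Let $w\in W$ be a unit vector.
\begin{enumerate}
\item The function $t\mapsto|w|_{\Sigma(t)}$ is non-increasing.
\item For any factorization $\Sigma(t)=U^TU$, put $f=f_U$ and $v=Uw$. Then $\partial_vf\in\cH$, and
\begin{equation}\label{eqn:identity}
\frac{d}{dt}|w|^2_{\Sigma(t)}=-\frac12\E|(\partial_vf)(UX)|^2-\frac\lambda2\norm{\partial_vf}_{\cH}^2 .
\end{equation}
\item If $\delta=\E|Y|^2-2\cJ(\Sigma(0))$ is positive, then $|w|^2_{\Sigma(t)}\le e^{-ct}|w|^2_{\Sigma(0)}$, where $c>0$ depends only on $\cK,\lambda,\E|Y|^2$ and $\delta$.
\item At a stationary point $\Sigma=U^TU$, either $|w|_\Sigma=0$ or $\E[Y|UX]=0$.
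\end{enumerate}
\end{thm}

If $U$ is triangular in an orthonormal basis beginning with $w$, the last term of \eqref{eqn:identity} equals $-2\pi^2\lambda|w|_\Sigma^2\int\omega_1^2|\hat f|^2k^{-1}d\omega$. This is the upper bound in \cite[Theorem 5.6]{LR2}. Exponential decay is obtained there for trajectories that remain in a compact set.

The idea of the proof is that shifting the noise only translates $f$, and so cannot lower the optimal loss. Hence the second derivative of the loss in the mean of the noise is nonnegative. By the heat equation, so is its first derivative in the variance, and this derivative equals $-\frac{d}{dt}|w|_\Sigma^2$.

\begin{rmk}\label{rmk:earlier}
(Earlier work) The closest argument is the one in \cite[Sections 3.5, 5]{LR2}, from which we take the idea of rescaling the noise variable. That proof puts $U$ in triangular form and derives a time evolution formula for partial traces. It then builds a competitor by convolving $f_U$ with a Gaussian, and estimates its error by conditioning and its norm by Fourier transform. Here these steps are replaced by the second derivative test for one scalar function.

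Ruan, Liu and Jordan \cite{RLJ} adapt ideas from \cite{LR1,LR2} to show that, for diagonal $U$, stationary points eliminate Gaussian noise. Global minimizers with general independent noise are treated by Chen, Li, Liu and Ruan \cite{CLLR}. The relation between mean and variance derivatives of a Gaussian expectation is classical, and is a form of Price's theorem \cite{Price} or of Stein's lemma. Mousavi-Hosseini et al.\ \cite{MPGME} use Stein's lemma, together with weight decay, to contract irrelevant weights in neural networks.
\end{rmk}

\begin{rmk}
No result of these papers is assumed below. Section \ref{sect:background} rederives the first variation formula of \cite{CLLR,LR1} from the standard resolvent expression for ridge regression (compare \cite{FBJ}). The lift of the flow to $\End(V)$ and the energy argument for convergence are from \cite{LR2}. Solving the lifted equation first removes the need for the eigenvalue estimates and the matrix maximum principle used there.
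\end{rmk}

\section{Background: resolvent and gradient formula}\label{sect:background}

\subsection{The minimizer}

Let $L^2$ be the space of square integrable functions of $(X,Y)$, with inner product $(a,b)=\E[a\bar b]$ and norm $\norm{\cdot}_2$. Define $S=S_U:\cH\to L^2$ by $Sf=f(UX)$. By Fubini, its adjoint is given by
\begin{equation}\label{eqn:adjoint}
\widehat{S^*a}(\omega)=k(\omega)\,\E[a\,e^{-2\pi i\langle\omega,UX\rangle}],\qquad S^*a(x)=\E[a\,K(x-UX)].
\end{equation}
So $T_\Sigma=SS^*\ge0$ is the integral operator on $L^2$ with kernel $\cK(|\Delta|_\Sigma^2)$, where $\Delta=X-X'$ and $(X',Y')$ is an independent copy of $(X,Y)$. Recall that the norm of an integral operator is at most the $L^2$ norm of its kernel. Set
\[
r_\Sigma=\lambda(\lambda+T_\Sigma)^{-1}Y,\qquad Q_U(g)=\E|g(UX)|^2+\lambda\norm{g}_{\cH}^2 .
\]
Since $T_\Sigma\ge0$, we have $\norm{r_\Sigma}_2\le\norm{Y}_2$.

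\begin{lem}\label{lem:minimizer}
The unique minimizer is $f_U=\lambda^{-1}S^*r_\Sigma$. It satisfies $|\hat f_U|\le\lambda^{-1}\norm{Y}_2\,k$, and
\begin{equation}\label{eqn:quadratic}
I(f_U+g,U)=J(U)+\frac12Q_U(g)\quad(g\in\cH),\qquad J(U)=\frac12(r_\Sigma,Y).
\end{equation}
Moreover $J(U)\le\frac12\E|Y|^2$, with equality exactly when $\E[Y|UX]=0$.
\end{lem}

\begin{proof}
Put $r=r_\Sigma$ and $f=\lambda^{-1}S^*r$. Then $Y-Sf=r$, and $(r,Sg)=\lambda(f,g)_{\cH}$ for all $g$. The linear terms in the expansion of $I(f+g,U)$ therefore cancel. This shows that $f$ is the unique minimizer and gives the first formula. For the second, $2J(U)=(r,r)+(r,Sf)=(r,Y)$. The bound on $\hat f$ follows from \eqref{eqn:adjoint}.

Taking $g=-f$ gives
\begin{equation}\label{eqn:gap}
\E|Y|^2-2J(U)=Q_U(f_U)\ge0 .
\end{equation}
As $f=(\lambda+S^*S)^{-1}S^*Y$, equality holds if and only if $S^*Y=0$. By \eqref{eqn:adjoint} and uniqueness of Fourier transforms of measures, this means $\E[Y|UX]=0$.
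\end{proof}

\subsection{First variation}

\begin{prop}\label{prop:variation}
Let $M_\Sigma=\cK'(|\Delta|_\Sigma^2)\,\Delta\Delta^T$. The real symmetric matrix
\[
G(\Sigma)=-\frac1{2\lambda}\E\big[\overline{r_\Sigma(X,Y)}\,r_\Sigma(X',Y')\,M_\Sigma\big]
\]
is bounded and Lipschitz on $Sym^2_{\ge0}$. Whenever $\Sigma$ and $\Sigma+B$ lie in the cone,
\[
\cJ(\Sigma+B)=\cJ(\Sigma)+\Tr(G(\Sigma)B)+O(|B|^2).
\]
In particular $J$ is $C^1$ on $\End(V)$, with Euclidean gradient $\nabla J(U)=2UG(U^TU)$.
\end{prop}

\begin{proof}
Exchanging the two copies of $(X,Y)$ shows that $G$ is real. By the bounds on $\cK'$ and $\cK''$,
\begin{gather*}
|M_\Sigma|\le C|\Delta|^2,\qquad |M_{\Sigma+B}-M_\Sigma|\le C|B||\Delta|^4,\\
\big|\cK(|\Delta|^2_{\Sigma+B})-\cK(|\Delta|^2_\Sigma)-\Tr(M_\Sigma B)\big|\le C|B|^2|\Delta|^4 ,
\end{gather*}
and the right hand sides are square integrable. In particular $D=T_{\Sigma+B}-T_\Sigma$ has norm at most $C|B|$, by integrating the first bound along the segment. The resolvent identity gives
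\[
r_{\Sigma+B}-r_\Sigma=-(\lambda+T_{\Sigma+B})^{-1}Dr_\Sigma .
\]
Thus $r_\Sigma$ is bounded and Lipschitz in $\Sigma$ with values in $L^2$, and by Cauchy--Schwarz $G$ is bounded and Lipschitz. Pairing the same identity with $Y$ gives
\[
\cJ(\Sigma+B)-\cJ(\Sigma)=-\frac1{2\lambda}(Dr_\Sigma,r_{\Sigma+B})=\Tr(G(\Sigma)B)+O(|B|^2).\qedhere
\]
\end{proof}

\section{The gradient flow: existence and rank}\label{sect:flow}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
Consider on $\End(V)$ the equation
\begin{equation}\label{eqn:lift}
\frac{dU}{dt}=-\frac14\nabla J(U)=-\frac12UG(U^TU),\qquad U(0)=\Sigma(0)^{1/2}.
\end{equation}
The right hand side is locally Lipschitz and grows at most linearly. So the solution exists for all time and depends continuously on $\Sigma(0)$. Then $\Sigma=U^TU$ solves \eqref{eqn:flow}. It is the only solution in the cone by Gronwall's inequality, because the right hand side of \eqref{eqn:flow} is locally Lipschitz there.

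Finally, $U(t)=U(0)P(t)$, where $P$ is the fundamental matrix of the linear equation $\dot P=-\frac12PG(\Sigma(t))$. Since $P(t)$ is invertible, the rank is constant.
\end{proof}

The stratum through $\Sigma$ is its orbit under $\Sigma\mapsto P^T\Sigma P$, so its tangent vectors are the matrices $A^T\Sigma+\Sigma A$. Their pairing with $G$ is $2\Tr(G\Sigma A)$. Hence $\Sigma=U^TU$ is stationary if and only if $G\Sigma=0$, or equivalently $UG=0$. In particular, stationary points are fixed by the flow. Along any trajectory,
\begin{equation}\label{eqn:energy}
\frac{d}{dt}\cJ(\Sigma)=-\Tr(G\Sigma G)=-|UG|^2 ,
\end{equation}
and the right hand side vanishes exactly at the stationary points.

\section{Subsequential convergence}\label{sect:convergence}

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
If $\cJ(\Sigma(0))=\frac12\E|Y|^2$, then $U(0)$ maximizes $J$. So $\nabla J(U(0))=0$, and the flow rests at a stationary point.

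Otherwise $\cJ(\Sigma(t))\le\cJ(\Sigma(0))<\frac12\E|Y|^2$, and we claim that the trajectory is bounded. If not, choose points $\Sigma_n$ on it with $|\Sigma_n|\to\infty$ and $\Sigma_n/|\Sigma_n|\to B$. The matrix $B\ge0$ is nonzero and $X$ is continuous, so $|\Delta|_B>0$ almost surely. Hence $|\Delta|_{\Sigma_n}\to\infty$ almost surely, and $\cK(|\Delta|^2_{\Sigma_n})\to0$ in mean square by dominated convergence. Thus $\norm{T_{\Sigma_n}}\to0$. Now \eqref{eqn:quadratic} gives $\cJ(\Sigma_n)\to\frac12\E|Y|^2$, a contradiction.

Since $\cJ\ge0$, equation \eqref{eqn:energy} shows that $\Tr(G\Sigma G)\to0$ along some sequence $t_i\to\infty$. A subsequence of $\Sigma(t_i)$ converges, and its limit is stationary because $G$ is continuous.
\end{proof}

\section{De-noising}\label{sect:denoising}

We now prove Theorem \ref{thm:main}. Apart from part 3, the statements concern a single time. We fix this time and a factorization $\Sigma=U^TU$, and write $f=f_U$ and $v=Uw$.

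\subsection{Monotonicity: the maximum principle}

\begin{proof}[Proof of part 1]
Replacing $Y$ by $\E[Y|X]$ changes $I$ by a constant, and translating $X$ only translates $f$. Neither operation affects the flow or \eqref{eqn:identity}. So in parts 1 and 2 we may assume that $Y$ is a function of $X_{W'}$ and that $\E X=0$.

Independence makes $\Cov(X)$ block diagonal, so $W\perp W'$ and $X_W$ is a standard Gaussian vector in $W$. Therefore
\[
X=Zw+X^\perp,\qquad Z=\langle w,X\rangle\sim N(0,1)\ \text{ independent of }(X^\perp,Y).
\]
For $s\in\R$ and $\tau>0$, define
\[
U_\tau=U+(\sqrt\tau-1)\,vw^T,\qquad h(s,\tau)=I\big(f(\cdot+sv),U_\tau\big).
\]
Since $U_\tau X+sv=UX^\perp+(s+\sqrt\tau Z)v$, and translations preserve the norm of $f$,
\[
h(s,\tau)=\E\,\ell(s+\sqrt\tau Z),\qquad \ell(z)=\frac12\E|Y-f(UX^\perp+zv)|^2+\frac\lambda2\norm{f}_{\cH}^2 .
\]
The function $\ell$ is bounded. So $h$ is smooth and solves the heat equation $\partial_\tau h=\frac12\partial_s^2h$.

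By the definition of $J$, the function $h(s,\tau)-J(U_\tau)$ is nonnegative, and it vanishes at $(0,1)$. At this minimum point we have $\partial_sh=0$, $\partial_s^2h\ge0$, and
\[
\partial_\tau h=\frac{d}{d\tau}J(U_\tau)=\frac12v^T\nabla J(U)\,w=w^T\Sigma Gw .
\]
By \eqref{eqn:flow}, the last expression is $-\frac{d}{dt}|w|_\Sigma^2$. Hence
\begin{equation}\label{eqn:heat}
\frac{d}{dt}|w|_\Sigma^2=-\frac12\,\partial_s^2h(0,1)\le0 .\qedhere
\end{equation}
\end{proof}

\subsection{The rate of decay}

\begin{proof}[Proof of part 2]
Let $g_s=(f(\cdot+sv)-f)/s$, so that $\hat g_s=s^{-1}(e^{2\pi is\langle\omega,v\rangle}-1)\hat f$. By \eqref{eqn:quadratic},
\[
Q_U(g_s)=\frac{2\,(h(s,1)-h(0,1))}{s^2}\longrightarrow\partial_s^2h(0,1)\qquad(s\to0).
\]
So $g_s$ stays bounded in $\cH$, and Fatou's lemma gives $\int\langle\omega,v\rangle^2|\hat f|^2k^{-1}d\omega<\infty$. Since $|\hat g_s|\le2\pi|\langle\omega,v\rangle\hat f|$, dominated convergence shows that $g_s$ converges in $\cH$. The convergence is then uniform, so the limit is $\partial_vf$. Thus $\partial_s^2h(0,1)=Q_U(\partial_vf)$, and \eqref{eqn:heat} becomes \eqref{eqn:identity}.
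\end{proof}

\begin{proof}[Proof of parts 3 and 4]
Put $m=\delta/(1+\lambda)$. As $\cJ$ does not increase, \eqref{eqn:gap} gives at all times
\[
\delta\le Q_U(f)\le(1+\lambda)\norm{f}_{\cH}^2,\qquad\text{so}\quad \int\frac{|\hat f|^2}{k}\,d\omega\ge m .
\]
Choose $\epsilon>0$ such that
\[
\lambda^{-2}\,\E|Y|^2\int_{|\omega_1|<\epsilon}k\,d\omega\le \frac m2 .
\]
The law of $\omega_1$ under $k\,d\omega$ has Fourier transform $s\mapsto\cK(s^2)$, so $\epsilon$ depends only on $\cK,\lambda,\E|Y|^2$ and $\delta$. By Lemma \ref{lem:minimizer}, $|\hat f|^2/k\le\lambda^{-2}\E|Y|^2\,k$. By rotational invariance, the slab $|\langle\omega,v\rangle|<\epsilon|v|$ therefore contributes at most $m/2$ to $\int|\hat f|^2/k$. Integrating over its complement,
\[
\norm{\partial_vf}_{\cH}^2=4\pi^2\int\langle\omega,v\rangle^2\frac{|\hat f|^2}{k}\,d\omega\ge2\pi^2\epsilon^2m\,|v|^2 .
\]
Since $|v|=|w|_\Sigma$, the identity \eqref{eqn:identity} gives part 3 with $c=\pi^2\epsilon^2\lambda m$.

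For part 4, apply this to the constant trajectory at a stationary point. Either $|w|_\Sigma=0$, or $\delta=0$. In the second case $\E[Y|UX]=0$ by Lemma \ref{lem:minimizer}.
\end{proof}

\section*{Postscript: 2-layer networks}

The postscript of \cite{LR2} raises the question of analogous results for neural networks. Our proof of monotonicity needs optimality only with respect to translations, which in a network are the biases.

Keep the noise model of Theorem \ref{thm:main}, with $\E X=0$. For an $N\times d$ matrix $U$ and $b\in\R^N$, let
\[
L(U,b)=\frac12\E|Y-\phi(UX+b)|^2,
\]
where $\phi:\R^N\to\C$ is Lipschitz, for instance $\phi(y)=\sum_i a_i\max(y_i,0)$. Suppose that $L$ is differentiable in $U$ at $(U,b)$, and that $b$ is a local minimizer of $L(U,\cdot)$. With $v=Uw$ and $U_\tau$ as before, $h(s,\tau)=L(U_\tau,b+sv)$ is the Gaussian average of a function of at most quadratic growth, so it again solves the heat equation. Hence
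\[
v^T(\nabla_UL)\,w=2\,\partial_\tau h(0,1)=\partial_s^2h(0,1)\ge0 .
\]
Thus, whenever the biases are unpenalized and locally optimal, the flow $\dot U=-\nabla_UL$ has $\frac{d}{dt}|Uw|^2\le0$. This holds at any width and without weight decay. It says nothing about training in which the biases lag behind their optimal values.

\begin{thebibliography}{9}

\bibitem{BJL} R. Bhatia, T. Jain and Y. Lim, On the Bures--Wasserstein distance between positive definite matrices, \emph{Expo. Math.} 37 (2019), 165--191.

\bibitem{CLLR} Y. Chen, Y. Li, K. Liu and F. Ruan, A theory of feature learning in kernel models, arXiv:2310.11736.

\bibitem{FBJ} K. Fukumizu, F. R. Bach and M. I. Jordan, Kernel dimension reduction in regression, \emph{Ann. Statist.} 37 (2009), 1871--1905.

\bibitem{LR1} Y. Li and F. Ruan, A variational analysis of kernel learning with learnable linear transformations (earlier title: On the kernel learning problem), arXiv:2502.11665.

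\bibitem{LR2} Y. Li and F. Ruan, Gradient flow in the kernel learning problem, arXiv:2506.08550.

\bibitem{MPGME} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. A. Erdogdu, Neural networks efficiently learn low-dimensional representations with SGD, arXiv:2209.14863.

\bibitem{Price} R. Price, A useful theorem for nonlinear devices having Gaussian inputs, \emph{IRE Trans. Inform. Theory} 4 (1958), 69--72.

\bibitem{RLJ} F. Ruan, K. Liu and M. I. Jordan, A compositional kernel model for feature learning, arXiv:2509.14158.

\end{thebibliography}

\end{document}
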